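# Dimensionality Reduction for Mutual Contamination Models: A Square-Root Law for the Number of Base Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mutual contamination model writes many observed distributions as mixtures of a few base distributions. We ask how many base distributions are needed if the only assumption is that the observed distributions span a linear space of dimension $r$. For any small fixed error in total variation, the worst-case answer is $\exp(\Theta(\sqrt r))$. The upper bound holds on every sample space and for any number of observed distributions. It follows from a structure theorem: every nonnegative matrix of rank $r$ can be cut into $\exp(O(\sqrt r/\epsilon))$ blocks of rank one, up to relative $\ell_1$ error $\epsilon$. This exponent is optimal in both parameters for $\epsilon\ge r^{-1/2}$. We give a polynomial-time algorithm for finding the blocks, and a guarantee for the finite sample setting.

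## 1. Introduction

In topic modeling and in learning from noisy labels, the data come from distributions that are mixtures of common ingredients. A *mutual contamination model* expresses this as
$$\tilde P_i=\sum_{j=1}^L\pi_{i,j}P_j,\qquad i=1,\dots,M,\tag{1}$$
with unknown base distributions $P_j$ and unknown weights $\pi_{i,j}$. Katz-Samuels, Blanchard and Scott (2019) recover the $P_j$ on arbitrary sample spaces when the weight matrix has full column rank and the $P_j$ are *jointly irreducible*, meaning that $\sum_j\gamma_jP_j$ is a distribution only if all $\gamma_j\ge0$. Under these assumptions, $L$ equals the dimension $r$ of the span of the $\tilde P_i$.

For $r=2$ such a representation always exists (Scott et al., 2013). For $r\ge3$ it need not. Katz-Samuels et al. therefore close their paper by proposing to view demixing as dimensionality reduction, in which a large set of distributions is only approximated by mixtures of a small irreducible set. They ask how the approximation should be measured, and whether their methods help to find it. We determine how much reduction can be guaranteed without any identifiability assumption, by studying two problems.

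**Approximate Demixing:** Given a family of distributions whose span has dimension $r$, find $P_1,\dots,P_L$ such that (1) holds for every member up to total variation error $\epsilon$. A covering argument gives $L\le(3/\epsilon)^r$. We know of no earlier general bound with an exponent sublinear in $r$.

**Co-clustering:** Given a nonnegative table of rank $r$, such as a table of documents and words, cut it into few blocks so that row and column are nearly independent within a typical block. Each block then supplies one base distribution.

Our results are as follows. (i) For small fixed $\epsilon$, approximate demixing is always possible with $\exp(O(\sqrt r))$ base distributions, and this order is necessary. (ii) For co-clustering, the optimal exponent is $\Theta(\sqrt r/\epsilon)$ when $\epsilon\ge r^{-1/2}$. (iii) Base distributions confined to the span of the family, as in methods based on residues, must number $\exp(\Omega(r))$ in the worst case. (iv) The upper bounds come from a polynomial-time algorithm on tables, which can be run on empirical data without knowing $r$.

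### 1.1 Notation

Logarithms are natural, and $C,c>0$ denote absolute constants that may change between lines. We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$, and $d_{TV}(P,Q)=\frac12\|P-Q\|_1$. For matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. A distribution $\mu$ conditioned on a set $S$ is denoted $\mu_S$.

## 2. Related Work

### 2.1 Demixing Mixed Membership Models

Algorithms with guarantees usually assume an identifiable factorization. Examples include anchor-word methods (Arora et al., 2012) and the Demix algorithm of Katz-Samuels et al. (2019). Fan et al. (2026) study optimal estimation of the base densities in model (1). Here no small factorization is assumed to exist, and its existence is the main result.

### 2.2 Nonnegative Rank and Common Information

On a finite sample space, the smallest $L$ in (1) is the nonnegative rank. It is unbounded already for $r=3$ (Fiorini et al., 2012), so some error must be allowed. Approximate nonnegative rank is closely tied to Wyner's common information (Wyner, 1975; Braun et al., 2017; Yu and Tan, 2022), which is NP-hard to compute (Bruno and Vaccaro, 2026).

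Montanaro (2019) showed that classically simulating the transmission and measurement of an $n$-dimensional quantum state takes $\Omega(n)$ bits. Such states span a space of dimension $n^2$, so this is a square-root lower bound for a related task. Our lower bounds are in the same spirit and draw on work on the Gap-Hamming problem (Chakrabarti and Regev, 2012). The main novelty here is the matching upper bound.

### 2.3 Communication Complexity

The closest upper bounds concern the log-rank conjecture. Lovett (2016) showed that a 0/1 matrix of rank $r$ splits into $\exp(O(\sqrt r\log r))$ constant blocks, and Sudakov and Tomon (2024) removed the logarithm. Hunter et al. (2024) find large constant blocks in nonnegative integer matrices with bounded average entry. These results give exactly constant blocks, but they need discrete entries. Barak et al. (2017) proved a real-valued relative that produces a single nearly rank-one reweighting.

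Our proof follows the outline of Lovett and of Nisan and Wigderson (1995): find one large, simple block, and deduce that cutting along its rows or its columns makes progress. Rank cannot measure progress for blocks that are only approximately simple, so we use the nuclear norm.

## 3. The Number of Base Distributions

**Definition 1.** Let $L(r,\epsilon)$ be the least $L$ with the following property. For every family of distributions whose span has dimension at most $r$, on any measurable space, there are distributions $P_1,\dots,P_L$ such that each member is within total variation distance $\epsilon$ of $\operatorname{conv}(P_1,\dots,P_L)$.

**Theorem 1.** *For all $r\ge2$ and $0<\epsilon\le1/20$,*
$$c\sqrt r\ \le\ \log L(r,\epsilon)\ \le\ C\sqrt r/\epsilon .$$

On Euclidean space, the base distributions can also be taken jointly irreducible. Choose distinct points $x_j$ that are atoms of none of them, and mix an arbitrarily small point mass at $x_j$ into $P_j$. Evaluating a linear combination on $\{x_j\}$ then reveals the sign of its $j$th coefficient.

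The algorithms of Katz-Samuels et al. only form linear combinations of the observed distributions. No method of this kind can attain Theorem 1.

**Proposition 1.** *For every $r\ge2$, there is a family of dimension $r$ for which error $1/4$ requires $e^{(r-1)/8}$ base distributions if they must lie in the span of the family.*

The upper bound in Theorem 1 comes from a stronger statement about matrices.

**Definition 2.** A *table* is a nonnegative $M\times q$ matrix $T$ whose entries sum to one. A *cut* divides a rectangle $A\times B$ in two by dividing either $A$ or $B$. A *tree partition* $\mathcal R$ is obtained from $[M]\times[q]$ by successive cuts. Its error is
$$\operatorname{err}_T(\mathcal R)=\sum_{R\in\mathcal R}\min\big\{\|T|_R-Q\|_1:\ Q\ge0,\ \operatorname{rank}Q\le1\big\},$$
where $T|_R$ is the submatrix indexed by the cell $R$.

**Theorem 2.**

*(a) For every table of rank at most $r$ and every $\epsilon\in(0,1)$, there is a tree partition with error at most $\epsilon$ and at most $\exp(C\sqrt r/\epsilon)$ cells. It can be found in time polynomial in $M$, $q$ and $1/\epsilon$.*

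*(b) If $r^{-1/2}\le\epsilon\le c$, then for some table of rank at most $r$, every tree partition with error at most $\epsilon$ has at least $\exp(c\sqrt r/\epsilon)$ cells.*

Running times treat real arithmetic, logarithms and singular value decompositions as exact.

A partition gives an explicit mixture model. Let $\tilde P_i$ be the normalized $i$th row of $T$, and let $\bar\mu(i)$ be the row sum. For each cell $R=A\times B$ of positive mass, put
$$P_R(b)=\frac{T(A\times\{b\})}{T(R)}\mathbf 1\{b\in B\},\qquad \pi_{i,R}=\tilde P_i(B)\,\mathbf 1\{i\in A\}.\tag{2}$$
Thus a base distribution is an average of some observed distributions, conditioned on an event. The weights of each row sum to one, and Appendix C.3 shows that
$$\sum_i\bar\mu(i)\,d_{TV}\Big(\tilde P_i,\sum_R\pi_{i,R}P_R\Big)\le3\operatorname{err}_T(\mathcal R).\tag{3}$$

Theorem 2 also extends the square-root bound in communication complexity to approximate rank, under product distributions.

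**Corollary 1.** *Suppose a 0/1 matrix is entrywise within $1/3$ of a matrix of rank $r$. Under any product distribution on the inputs, it has a deterministic protocol with error $\epsilon$ and cost $O(\sqrt r/\epsilon)$.*

For deterministic protocols that make no errors, the optimal bound is $\Theta(r)$ (Gál and Syed, 2021).

## 4. Algorithms for the Population Case

### 4.1 Background

Fix a table $T$ with positive marginals $\bar\mu,\bar\nu$. Put $d=\min(M,q)$ and
$$p(a,b)=\frac{T(a,b)}{\bar\mu(a)\bar\nu(b)}\ge0 .$$
Given distributions $\alpha$ on rows and $\beta$ on columns, center $p$ by subtracting its row and column means and adding back its overall mean, all under $\alpha\otimes\beta$. Let $\sigma_1(\alpha,\beta)\ge\sigma_2(\alpha,\beta)\ge\cdots$ be the singular values of the centered kernel, viewed as an operator from $L^2(\beta)$ to $L^2(\alpha)$. Let $N(\alpha,\beta)$ be their sum.

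The numbers $\sigma_i(\bar\mu,\bar\nu)$ are the canonical correlations of $T$, so they are at most one. We write
$$\tau_r=\sum_{i>r}\sigma_i(\bar\mu,\bar\nu),$$
which vanishes if $\operatorname{rank}T\le r$.

For a cell $R=A\times B$, put
$$\mu=\bar\mu_A,\qquad \nu=\bar\nu_B,\qquad w=\bar\mu(A)\bar\nu(B),\qquad m=\mathbb E_{\mu\otimes\nu}\,p,$$
so that $T(R)=wm$. Let $f(a)=\mathbb E_\nu\, p(a,\cdot)$ and $g(b)=\mathbb E_\mu\, p(\cdot,b)$. We suppress the dependence of these quantities on $R$.

The algorithm trades the dependence left inside the cells against the entropy of the partition:
$$\Phi(\mathcal R)=\sum_{R}w\,N(\mu,\nu),\qquad H(\mathcal R)=\sum_RT(R)\log\frac1{T(R)} .$$

### 4.2 The Refine Algorithm

Refine makes cuts that lower $\Phi+\lambda H$, while gradually lowering the price $\lambda$. Its subroutine FindCut generates candidate cuts by reweighting rows and columns so as to make the mean of $p$ small.

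**Algorithm 1** FindCut$(R,\lambda)$

1. If $m=0$, return "none."
2. Let $\mu_0$ be $\mu$ conditioned on $\{f\le2m\}$, and let $\nu_0$ be $\nu$ conditioned on $\{g\le2m\}$. Set $(\alpha,\beta)\leftarrow(\mu_0,\nu_0)$, and define
$$D(\alpha,\beta)=KL(\alpha\|\mu_0)+KL(\beta\|\nu_0),\qquad J_\delta(\alpha,\beta)=\mathbb E_{\alpha\otimes\beta}\,p+\delta D(\alpha,\beta).$$
3. The *scales* are the numbers $\delta=2^km\sqrt{\lambda/d}$, for $k=0,1,\dots$, that are at most $\sigma_1(\mu,\nu)$. For each scale, in decreasing order:
   - (a) While $\sigma_1(\alpha,\beta)>3\delta$, let $\phi,\psi$ be the top unit singular functions and let $t=\delta/\max_Rp$. Replace $(\alpha,\beta)$ by whichever of the two pairs $(\alpha(1\pm t\phi),\beta(1\mp t\psi))$ has smaller $J_\delta$.
   - (b) Try cutting $R$ along each set $\{\alpha/\mu>u\}$ and each set $\{\beta/\nu>u\}$, for $u\ge0$. If one of these cuts lowers $\Phi+\lambda H$, return it.
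4. Return "none."

**Algorithm 2** Refine$(T,\eta)$

1. Start with one cell. Let $K\ge0$ be the least integer with $4^K\eta^2\ge d$.
2. For $\lambda=4^K\eta^2,\ 4^{K-1}\eta^2,\dots,\eta^2$, apply cuts returned by FindCut$(\cdot,\lambda)$ until it returns "none" on every cell.
3. In each cell with $m>0$, group the rows with $f\le m/\eta$ by the value of $\lfloor f/(\eta m)\rfloor$. In the strip formed by the remaining rows, group the columns with $g\le m/\eta$ by $\lfloor g/(\eta m)\rfloor$. Keep the leftover corner as one cell.

**Theorem 3.** *For $\eta\in(0,1]$, Refine$(T,\eta)$ returns a tree partition $\mathcal R$ such that, for every integer $r\ge1$,*
$$\operatorname{err}_T(\mathcal R)\le C\eta,\qquad H(\mathcal R)\le C\Big(\frac{\sqrt r}{\eta}+\frac{\tau_r}{\eta^2}\Big).$$
*The running time is polynomial in $M$, $q$, $1/\eta$ and the reciprocal of the smallest marginal probability.*

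Theorem 3 applies to tables of any rank. Its proof has three steps.

First, as long as a singular value exceeds $3\delta$, opposite reweightings of the rows and columns lower $J_\delta$. Since $p\ge0$, this must stop while $D$ is $O(m/\delta)$. Moreover, one budget of order $m$ is shared by all scales, which avoids a logarithmic loss.

Second, if reweighting both sides removes the large singular values, then reweighting one side already yields a gain in nuclear norm.

Third, a cell with no useful cut must therefore have $N=O(m\sqrt{r\lambda})$ when the rank is $r$ and $\lambda\le 4r$. The next stage then adds only $O(\sqrt{r/\lambda})$ entropy, and these amounts form a geometric series.

## 5. An Estimator for the Finite Sample Setting

An empirical table typically has full rank. Theorem 3 still applies, because the sampling noise enters only through $\tau_r$.

Suppose that $\tilde P_1,\dots,\tilde P_M$ have densities with respect to a known probability measure $\omega$, and that $n$ independent observations from each are available. Let $\mathcal Q_n$ be nested finite partitions that generate the $\sigma$-algebra, with $q_n=|\mathcal Q_n|=o(n)$.

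**Algorithm 3** RefineHat$(\epsilon)$

1. Repeat $n$ times: choose $i\in[M]$ uniformly and take an unused observation from $\tilde P_i$. Let $\widehat T$ be the empirical table on $[M]\times\mathcal Q_n$, with empty rows and columns removed.
2. Compute $\mathcal R=\text{Refine}(\widehat T,\epsilon)$ and form the model (2).
3. Keep the cells with $\widehat T(R)\ge e^{-H(\mathcal R)/\epsilon}$. Transfer all other weights to one of the kept cells.
4. Spread each kept base distribution within the sets of $\mathcal Q_n$ according to $\omega$.

**Theorem 4.** *Suppose the $\tilde P_i$ span a space of dimension $r$, and let $\epsilon\in(0,1)$. With probability tending to one as $n\to\infty$, RefineHat returns at most $\exp(C\sqrt r/\epsilon^2)$ distributions $\widehat P_j$, with weights satisfying*
$$\frac1M\sum_{i=1}^M d_{TV}\Big(\tilde P_i,\sum_j\widehat\pi_{i,j}\widehat P_j\Big)\le C\epsilon .$$

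## 6. Discussion

Under joint irreducibility and full column rank, $r$ base distributions describe a family of dimension $r$. With no assumption, the worst-case number at small fixed accuracy is $\exp(\Theta(\sqrt r))$. Linear dimension alone therefore guarantees far more compression than a covering argument provides, but no method can always make do with polynomially many base distributions.

Two questions remain open. First, we have not determined how $L(r,\epsilon)$ depends on $\epsilon$. Theorem 2(b) shows that improving the factor $1/\epsilon$ requires going beyond tree partitions. Second, our guarantees are optimal in the worst case, and do not compete with the best approximation of each individual family. The part of the question of Katz-Samuels et al. that asks for the best approximation is not settled here.

## Appendix A. Outline of Appendices

Appendix B proves the lower bounds. Appendix C analyzes Refine and derives the upper bounds. Appendix D proves Theorem 4. Appendix E states the outside results that we use.

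## Appendix B. Lower Bounds

### B.1 Proof of the Lower Bound in Theorem 1

Two distinct point masses show that $L(r,1/20)\ge2$, so we may assume $r$ is large. Let $n$ be the largest integer with $n(n+1)/2\le r$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For unit vectors $\theta$, put
$$\tilde P_\theta(dx)=\langle\theta,x\rangle^2\,\gamma(dx).$$
This family has dimension at most $r$.

Suppose $P_1,\dots,P_L$ achieve error $1/20$. By continuity in $\theta$, there are piecewise constant weights $\pi_j(\theta)$ achieving error $\epsilon_1=0.06$. Let $\theta$ be uniform on the sphere, put $w_j=\mathbb E\pi_j(\theta)$, and discard indices with $w_j=0$. Let $\mathbb E_j$ denote expectation over $\theta$ with density $\pi_j/w_j$, and define
$$F_j(x)=-\mathbb E_j\cos(2\langle\theta,x\rangle).$$
A standard normal $Z$ satisfies $\mathbb E[Z^2\cos2Z]=-3e^{-2}$. Hence
$$\sum_jw_j\int F_j\,dP_j\ \ge\ 3e^{-2}-2\epsilon_1>0.28.\tag{4}$$

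We now bound the same sum from above. Put $\zeta=0.01$. Let $V_j$ be the span of the eigenvectors of $\mathbb E_j\theta\theta^T$ with eigenvalue above $1/(\zeta n)$. This matrix has trace one, so $\dim V_j\le\zeta n$. Let $\theta_j$ be the projection of $\theta$ onto $V_j$.

For a unit vector $z\perp V_j$, we have $|\partial_zF_j|\le2\mathbb E_j|\langle\theta,z\rangle|\le2/\sqrt{\zeta n}$. Fix the component of $x$ in $V_j$. The Gaussian mean of $F_j$ over the other component is at most
$$b_j=\mathbb E_j\exp\big(-2(1-|\theta_j|^2)\big).$$
By Lemma 6, $\gamma(F_j>b_j+\zeta)\le e^{-\zeta^3n/8}$. Let $E$ be the union of these events.

The measure $\mathbb E\tilde P_\theta$ has density $|x|^2/n$, whose $L^2(\gamma)$ norm is at most $\sqrt3$. It is within $\epsilon_1$ of $\sum_jw_jP_j$. By Cauchy–Schwarz,
$$\sum_jw_jP_j(E)\le\epsilon_1+\sqrt{3L}\,e^{-\zeta^3n/16}.$$

Under the uniform law, $|\theta_j|$ is 1-Lipschitz with mean at most $\sqrt\zeta$. By Lemma 6 and a union bound, $|\theta_j|^2\le4\zeta$ for all $j$, except with probability $2Le^{-c\zeta n}$. Therefore
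$$\sum_jw_jb_j=\mathbb E\sum_j\pi_j(\theta)e^{-2(1-|\theta_j|^2)}\le e^{-2+8\zeta}+2Le^{-c\zeta n}.$$

Now use $F_j\le b_j+\zeta+\mathbf 1_E$. If $L\le e^{c'n}$ for a small enough constant $c'$, the sum in (4) is at most $e^{-1.92}+0.07+o(1)<0.22+o(1)$. This contradicts (4) for large $n$. ∎

### B.2 Proof of Proposition 1

Let $n=r-1$. On $[n]\times\{\pm1\}$, define $Q_z(k,s)=(1+sz_k)/(2n)$, and take the family $\{Q_a:a\in\{\pm1\}^n\}$. The distributions in its span are the $Q_z$ with $z\in[-1,1]^n$.

The distance $d_{TV}(Q_a,Q_z)=\frac12(1-\langle a,z\rangle/n)$ is affine in $z$. So if $Q_a$ is within $1/4$ of a mixture of the $Q_{z_j}$, then $\langle a,z_j\rangle\ge n/2$ for some $j$. By Hoeffding's inequality, each $j$ serves at most a fraction $e^{-n/8}$ of the vectors $a$. ∎

### B.3 Proof of Theorem 2(b)

**Lemma 1.** *Let $\widehat p\ge0$ have rank at most one on each cell of a tree partition with $K$ cells, and let $\xi\in(0,1/2]$. Under any product distribution, and for any threshold $s$, a deterministic protocol decides whether $\widehat p(a,b)>s$ with error at most $\xi$ and cost $O(\log K+\log(1/\xi))$.*

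*Proof.* The players first identify their cell using Lemma 7. On it, $\widehat p(a,b)=u(a)v(b)$ with $u,v\ge0$, so the sets $B_a=\{b:u(a)v(b)>s\}$ are nested. The row player sends the conditional measure of $B_a$, rounded down to a multiple of $\xi$. The column player answers using a fixed row $a'$ that has the same message. By nestedness, $B_a$ and $B_{a'}$ differ on a set of conditional measure at most $\xi$. ∎

Let $\xi=\min(\epsilon_0/5,1/2)$, with $\epsilon_0$ from Lemma 8. For $r^{-1/2}\le\epsilon\le\xi^2$, put
$$t=\lfloor\xi^4/\epsilon^2\rfloor,\qquad n=\lfloor\sqrt{r/(2t)}\rfloor .$$
Both are positive, and $nt\ge\xi^2\sqrt r/(4\epsilon)$.

Let $a,b$ be independent and uniform on $\{\pm1\}^{nt}$, each split into $t$ blocks of length $n$. Let $Z_k$ be the inner product of their $k$th blocks, divided by $\sqrt n$. Consider the table whose density with respect to the uniform distribution is
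$$p(a,b)=\frac1{t(1+\xi^2)}\sum_{k=1}^t(1+\xi Z_k)^2 .$$
Its rank is at most $1+tn(n+1)/2\le r$. With $Z=\langle a,b\rangle/\sqrt{nt}$ and $W=t^{-1/2}\sum_k(Z_k^2-1)$,
$$(1+\xi^2)\sqrt t\,(p-1)=2\xi Z+\xi^2W,\qquad \mathbb EW^2\le2 .$$

A partition with $K$ cells and error at most $\epsilon\le\xi^2/\sqrt t$ gives a function $\widehat p$ as in Lemma 1 with
$$\mathbb E\,\big|(1+\xi^2)\sqrt t\,(\widehat p-1)-2\xi Z\big|\le4\xi^2 .$$
By Markov's inequality, outside an event of probability $4\xi$, the sign of $\widehat p-1$ agrees with that of $Z$ whenever $|Z|\ge1$. Lemma 1 now gives a protocol for the problem in Lemma 8, with error at most $5\xi$ and cost $O(\log K+1)$. When $\epsilon$ is below a small absolute constant, $nt$ is large, and we conclude that $\log K\ge c\,nt$. ∎

## Appendix C. Upper Bounds

### C.1 Lemmas

**Lemma 2.** *Suppose $p(a,b)=f_1(a)+g_1(b)+\langle x_a,y_b\rangle$ on the supports of $\alpha$ and $\beta$. Let $X=\operatorname{Cov}_\alpha(x)$ and $Y=\operatorname{Cov}_\beta(y)$. Then the nonzero $\sigma_i(\alpha,\beta)$ are the nonzero singular values of $X^{1/2}Y^{1/2}$, and*
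$$N(\alpha,\beta)\le\tfrac12\big(\mathbb E_\alpha|x|^2+\mathbb E_\beta|y|^2\big).\tag{5}$$
*Some such representation attains equality, with $x,y$ centered and $X=Y=\operatorname{diag}(\sigma_i(\alpha,\beta))$. Moreover, $N$ is concave in each argument separately.*

*Proof.* The centered kernel is $\langle x_a-\mathbb Ex,\,y_b-\mathbb Ey\rangle$. The map $z\mapsto\langle x-\mathbb Ex,z\rangle$ into $L^2(\alpha)$ has Gram matrix $X$, and likewise for $y$. Polar decomposition gives the first claim. Inequality (5) follows from $\|X^{1/2}Y^{1/2}\|_*\le\sqrt{\operatorname{tr}X\operatorname{tr}Y}$.

For equality, use the singular functions to set $x_a=(\sqrt{\sigma_i}\phi_i(a))_i$ and $y_b=(\sqrt{\sigma_i}\psi_i(b))_i$. For concavity, take this representation at a mixture, apply (5) to each component, and average. ∎

In the next three lemmas, fix a cell with $m>0$ on which FindCut$(\cdot,\lambda)$ returns "none," and write $\sigma_i=\sigma_i(\mu,\nu)$. Let $(\alpha_\delta,\beta_\delta)$ be the pair at the end of step 3(a) at scale $\delta$, and put $D_\delta=D(\alpha_\delta,\beta_\delta)$. The iteration bound in Lemma 3 also holds for calls that return a cut.

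**Lemma 3.** *Step 3(a) ends after at most $4m(\max_Rp)^2/\delta^3$ iterations, and $\sum_\delta\delta D_\delta\le8m$.*

*Proof.* The centered kernel is bounded by $2\max_Rp$. When $\sigma_1(\alpha,\beta)>3\delta$, the singular value equations therefore give $|t\phi|,|t\psi|\le2/3$. Since $\phi$ and $\psi$ have mean zero, both candidates are pairs of distributions.

Average the change in $J_\delta$ over the two candidates. Terms linear in $t$ cancel. The mean of $p$ changes by $-t^2\sigma_1(\alpha,\beta)$. Each divergence increases by at most $t^2$, because $(1+z)\log(1+z)\le z+z^2$. So the better candidate lowers $J_\delta$ by at least
$$t^2\big(\sigma_1(\alpha,\beta)-2\delta\big)\ge\delta^3/(\max_Rp)^2 .$$

By Markov's inequality, the sets $\{f\le2m\}$ and $\{g\le2m\}$ have measure at least $1/2$. The objective thus starts at a value of at most $4m$. It never increases, and it stays nonnegative because $p\ge0$. This gives the iteration bound.

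Passing from scale $\delta$ to $\delta/2$ lowers the objective by $\delta D_\delta/2$. At the last scale, the objective is at least $\delta D_\delta$. Adding these amounts gives $\sum_\delta\delta D_\delta/2\le4m$. ∎

Let $x,y$ attain equality in Lemma 2 at $(\mu,\nu)$. Define
$$G(\alpha)=\tfrac12\big(\mathbb E_\alpha|x|^2+\mathbb E_\nu|y|^2\big)-N(\alpha,\nu),$$
and define $G'(\beta)$ symmetrically. By Lemma 2, these functions are nonnegative and convex, and $G(\mu)=G'(\nu)=0$.

**Lemma 4.** *If $\sigma_1(\alpha,\beta)\le3\delta$, then $2G(\alpha)+2G'(\beta)\ge\sum_i(\sigma_i-6\delta)_+$.*

*Proof.* Let $X=\operatorname{Cov}_\alpha(x)$, $Y=\operatorname{Cov}_\beta(y)$ and $S=\operatorname{diag}(\sqrt{\sigma_i})$. By Lemma 2, $N(\alpha,\nu)=\|X^{1/2}S\|_*$. Choose an orthogonal matrix $O$ such that $U=OX^{1/2}$ satisfies $\operatorname{tr}(US)=\|X^{1/2}S\|_*$. Then
$$2G(\alpha)\ge\operatorname{tr}X+\operatorname{tr}S^2-2\operatorname{tr}(US)=\|U-S\|_F^2 .$$
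Likewise, $2G'(\beta)\ge\|V-S\|_F^2$ for some $V=O'Y^{1/2}$ with $O'$ orthogonal.

The operator norm of $UV^T$ is $\sigma_1(\alpha,\beta)\le3\delta$. Hence the $i$th rows of $U,V,S$ satisfy
$$|u_i-s_i|^2+|v_i-s_i|^2=|u_i+v_i-s_i|^2+|s_i|^2-2\langle u_i,v_i\rangle\ge\sigma_i-6\delta .$$
The left side is also nonnegative. Sum over $i$. ∎

**Lemma 5.** *For every $r\le d$,*
$$\sum_{i\le r}\sigma_i\le Cm(\sqrt{r\lambda}+\lambda).$$
*If $\lambda\le1$, then also $(\sum_i\sigma_i^2)^{1/2}\le Cm\sqrt\lambda$.*

*Proof.* **Step 1: a rejected cut.** Let $A'$ be a row set tried in step 3(b), with $s=\mu(A')\in(0,1)$. The cut lowers $\Phi$ by
$$w\big[sG(\mu_{A'})+(1-s)G(\mu_{A\setminus A'})\big]\ge wsG(\mu_{A'}).$$
It raises $H$ by $wm\,h(z)$, where $h$ is the binary entropy and $z=T(A'\times B)/T(R)$. Since $f\le2m$ on $A'$, we have $z\le\min(2s,1)$, and so $h(z)\le z\log(e/z)\le2s\log(e/s)$. The cut was rejected, which gives
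$$G(\mu_{A'})\le2\lambda m\log(e/s).\tag{6}$$
This also holds when $s=1$.

**Step 2: averaging over level sets.** Fix a scale and write $\alpha=\alpha_\delta$ and $\rho=\alpha/\mu$. Let $A_u=\{\rho>u\}$ and $s(u)=\mu(A_u)$. Then $s$ is a probability density on $[0,\infty)$, and $\alpha=\int s(u)\mu_{A_u}\,du$.

Gibbs' inequality, applied with the density $(1+u)^{-2}$, gives
$$\int s\log\frac1s\,du\le2\int s(u)\log(1+u)\,du\le2\,\mathbb E_\mu[\rho\log(1+\rho)]\le2KL(\alpha\|\mu)+2 .$$
Also $KL(\alpha\|\mu)\le KL(\alpha\|\mu_0)+\log2$. By convexity of $G$ and (6),
$$G(\alpha)\le2\lambda m\big(2KL(\alpha\|\mu_0)+5\big).$$
The same argument applies to the columns. Lemma 4 now shows that, at every scale,
$$\sum_i(\sigma_i-6\delta)_+\le8\lambda m(D_\delta+5).\tag{7}$$

**Step 3: the first bound.** Let $\delta'=m\sqrt{\lambda/r}$. If $\sigma_1\le\delta'$, the bound is immediate. Otherwise some scale $\delta$ lies in $(\delta'/2,\delta']$, and Lemma 3 gives $D_\delta\le16\sqrt{r/\lambda}$. By (7),
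$$\sum_{i\le r}\sigma_i\le6r\delta+8\lambda m(D_\delta+5)\le134\,m\sqrt{r\lambda}+40\lambda m .$$

**Step 4: the second bound.** Multiply (7) by $\delta$ and sum over the scales, whose total is at most $2\sigma_1$. Lemma 3 gives
$$\sum_i\sum_\delta\delta(\sigma_i-6\delta)_+\le8\lambda m(8m+10\sigma_1).$$
If $\sigma_i\ge12m\sqrt{\lambda/d}$, then some scale lies in $(\sigma_i/24,\sigma_i/12]$, and it contributes at least $\sigma_i^2/48$ to the inner sum. There are at most $d$ nonzero singular values, so the squares of the others sum to at most $144\lambda m^2$.

Thus $\|\sigma\|_2^2\le C\lambda m(m+\|\sigma\|_2)$. For $\lambda\le1$, this implies $\|\sigma\|_2\le Cm\sqrt\lambda$. ∎

### C.2 Proof of Theorem 3

We may assume $r\le d$, since $\tau_d=0$.

**Entropy.** The singular value expansion at $(\bar\mu,\bar\nu)$ writes $p$ as the sum of a constant, a kernel of rank at most $r$, and a tail $\langle x'_a,y'_b\rangle$ with $\mathbb E_{\bar\mu}|x'|^2=\mathbb E_{\bar\nu}|y'|^2=\tau_r$.

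On any cell, $\sum_{i>r}\sigma_i$ is the nuclear distance from the centered kernel to the kernels of rank at most $r$. By the argument for (5), it is at most $\frac12(\mathbb E_\mu|x'|^2+\mathbb E_\nu|y'|^2)$. Summed over the cells with weights $w$, these bounds total $\tau_r$. Since $\sum_Rwm=1$, Lemma 5 shows that a stage with price $\lambda\le4r$ ends with
$$\Phi\le C\sqrt{r\lambda}+\tau_r.\tag{8}$$

A cut accepted at price $\lambda$ raises $H$ by at most $1/\lambda$ times the decrease in $\Phi$. Initially $H=0$ and $\Phi\le r+\tau_r$. Hence the stages with $\lambda\ge r$ together raise $H$ by at most $1+\tau_r$.

A stage with $\lambda<r$ follows a stage with price $4\lambda$. By (8), it raises $H$ by at most $C\sqrt{r/\lambda}+\tau_r/\lambda$. Summing over $\lambda=\eta^2,4\eta^2,\dots$ gives the stated bound. Step 3 divides each cell into at most $2\eta^{-2}+3$ parts, which adds at most $C/\eta$ to $H$.

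**Error.** Consider a cell with $m>0$ at the end of step 2, and put $p'=(f+g-m)_+$. Since $p\ge0$, Lemma 5 gives
$$\mathbb E_{\mu\otimes\nu}|p-p'|\le\mathbb E_{\mu\otimes\nu}|p-f-g+m|\le\|\sigma\|_2\le C\eta m .$$
On each row group, $p'$ is within $\eta m$ of a nonnegative function of $b$ alone. On each column group, it is within $\eta m$ of a nonnegative function of $a$ alone. On the corner we use the approximation zero, which by Markov's inequality costs at most
$$\mathbb E_{\mu\otimes\nu}\big[(f+g)\mathbf 1\{f>m/\eta,\ g>m/\eta\}\big]\le2\eta m .$$
Multiplying by $\bar\mu(a)\bar\nu(b)$ turns these functions into nonnegative approximations of $T$ of rank at most one. The total error is at most $\sum_RC\eta wm=C\eta$.

**Running time.** There are fewer than $Mq$ cuts, and each cell needs to be examined once per price. On every cell, $\max_Rp/m\le1/(\min\bar\mu\cdot\min\bar\nu)$. Every scale lies between $m\eta/\sqrt d$ and $2\max_Rp$. Lemma 3 therefore bounds the number of iterations by a polynomial. Each scale has at most $M+q$ level sets to try. ∎

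### C.3 Proofs of Theorem 2(a) and Inequality (3)

We first show that any $K\ge1$ marked cells of a tree partition are cells of another tree partition with at most $5K$ cells. Two cuts isolate the rectangle that is their lowest common ancestor. If $K>1$, a third cut divides it into its two children, each containing a marked cell, and we recurse. By induction, at most $5K-3$ cuts are used.

We may assume $\epsilon\le1/2$. Start with a single *open* cell, and run rounds $j=0,1,\dots$ as long as $\eta_j=2^j\epsilon\le1/2$. In round $j$, treat each open cell $R$ of positive mass as follows.

1. Form $T'=(1-\eta_j)T(\cdot\mid R)+\eta_jU$, where $U$ is the uniform table on $R$. It has rank at most $r+1$ and marginals at least $\epsilon/\max(M,q)$.
2. Run Refine$(T',\eta_j)$, obtaining entropy $H\le C\sqrt r/\eta_j$.
3. Mark the cells of $T'$-mass at least $e^{-8H}$. There are at most $e^{8H}$ of them.
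4. Cut $R$ into at most $5e^{8H}$ cells that include the marked ones. Close the marked cells and leave the others open.

By Markov's inequality, the unmarked part has $T'$-mass at most $1/8$. It therefore carries at most a quarter of $T(R)$. So the open mass at the start of round $j$ is at most $4^{-j}$.

Since $\|T'-T(\cdot\mid R)\|_1\le2\eta_j$, the cells closed in round $j$ contribute error at most $C\eta_j4^{-j}=C\epsilon2^{-j}$. The cells still open at the end have total mass at most $4\epsilon^2$. The total error is thus at most $C\epsilon$. The number of cells is at most
$$\prod_j5\exp(C\sqrt r/\eta_j)\le\exp(C\sqrt r/\epsilon).$$
Each round calls Refine at most $Mq$ times, so the running time is polynomial. Rescaling $\epsilon$ proves Theorem 2(a).

For (3), suppose $T|_R$ is within $e$ of a nonnegative matrix $Q$ of rank one. Rescaling $Q$ to have mass $T(R)$ increases the distance to at most $2e$. For a table $T_1$ and a product table $Q_1$, the product of the marginals of $T_1$ is within $2\|T_1-Q_1\|_1$ of $Q_1$. Hence $T|_R$ is within $6e$ of the rank-one matrix with the same row and column sums. This also holds if $Q=0$.

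That matrix is $\bar\mu(i)\pi_{i,R}P_R(b)$. Summing over the cells and dividing by two gives (3). ∎

### C.4 Proof of the Upper Bound in Theorem 1

The family lies in the unit ball of a normed space of dimension at most $r$. It therefore contains an $\epsilon$-net $\tilde P_1,\dots,\tilde P_M$ for $\|\cdot\|_1$, with $M\le(3/\epsilon)^r$. Let $\omega$ be the average of the net.

The densities $d\tilde P_i/d\omega$ are bounded. So there is a finite measurable partition on whose sets each of them varies by at most $\epsilon$. Redistributing $\tilde P_i$ within these sets according to $\omega$ changes it by at most $\epsilon$ in $\|\cdot\|_1$. The matrix of the probabilities that the $\tilde P_i$ assign to these sets is nonnegative and has rank at most $r$.

Give the rows equal weight and apply Theorem 2(a). By (3) and Markov's inequality, the resulting base distributions approximate at least half of the rows within $6\epsilon$. Remove those rows and repeat. After at most $1+\log_2M$ repetitions, no rows remain.

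Collect all the base distributions, and spread each within the sets of the partition according to $\omega$. Every member of the family is within $7\epsilon$ of their convex hull. Their number is at most
$$\big(1+r\log_2(3/\epsilon)\big)\exp(C\sqrt r/\epsilon)\le\exp(C'\sqrt r/\epsilon).$$
Rescaling $\epsilon$ completes the proof. ∎

### C.5 Proof of Corollary 1

Add $1/3$ to the approximating matrix. The result $p$ has rank at most $r+1$ and entries in $[0,5/3]$. It is at least $1$ where the 0/1 matrix is one, and at most $2/3$ elsewhere. If $\mathbb Ep=0$, no communication is needed.

Otherwise, weight $p$ by the product distribution, normalize, and apply Theorem 2(a). This gives a function $\widehat p$ as in Lemma 1 with $\mathbb E|p-\widehat p|\le5\epsilon/3$. Thresholding $\widehat p$ at $5/6$ errs with probability at most $10\epsilon$. Apply Lemma 1 and rescale $\epsilon$. ∎

## Appendix D. Estimation

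*Proof of Theorem 4.* The $n$ selected pairs are independent draws from the table $T(i,b)=\tilde P_i(b)/M$, which has rank at most $r$. Let $\widehat\mu,\widehat\nu$ be the marginals of $\widehat T$. With probability tending to one, $\min_i\widehat\mu(i)\ge1/(2M)$. We work on this event.

The canonical correlations of $\widehat T$ are the singular values, after the first, of the matrix $\widehat T(i,b)/\sqrt{\widehat\mu(i)\widehat\nu(b)}$. Replacing its numerator by $T(i\mid b)\widehat\nu(b)$ gives a matrix of rank at most $r$. Using $\|\cdot\|_*\le\sqrt M\|\cdot\|_F$, we obtain
$$\tau_r(\widehat T)^2\le2M^2\sum_b\widehat\nu(b)\sum_i\big(\widehat T(i\mid b)-T(i\mid b)\big)^2 .$$
Given the column counts, the inner sum has expectation at most $1/(n\widehat\nu(b))$. The right side thus has expectation at most $2M^2q_n/n$, which tends to zero. By Theorem 3, $H(\mathcal R)\le C\sqrt r/\epsilon$ with probability tending to one.

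Step 3 keeps at most $e^{H(\mathcal R)/\epsilon}$ cells, which is the stated bound. By Markov's inequality, it discards mass at most $\epsilon$. Together with (3), this shows that the model approximates the rows of $\widehat T$ within $C\epsilon$ on average under $\widehat\mu$. The same then holds under the uniform weights, up to a factor of two.

Finally, the $i$th row of $\widehat T$, normalized and spread according to $\omega$, is a histogram estimate of $\tilde P_i$. Its bias in total variation tends to zero by martingale convergence, and its sampling error is $O_P(\sqrt{Mq_n/n})$. The triangle inequality completes the proof. ∎

## Appendix E. Previous Results

**Lemma 6** (concentration; see Ledoux, 2001). *If $F$ is $\ell$-Lipschitz on standard Gaussian space, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2\ell^2)}$. If $F$ is 1-Lipschitz on the unit sphere of $\mathbb R^n$, then $\Pr(F>\mathbb EF+t)\le2e^{-cnt^2}$ under the uniform law.*

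**Lemma 7** (protocol balancing; Kushilevitz and Nisan, 1997). *For a tree partition with $K$ cells, two players holding $a$ and $b$ can identify the cell containing $(a,b)$ with $O(\log K)$ bits of deterministic communication.*

**Lemma 8** (Chakrabarti and Regev, 2012). *There is a constant $\epsilon_0>0$ such that the following holds for large $k$. Let $a,b$ be independent and uniform on $\{\pm1\}^k$. Suppose a deterministic protocol outputs the sign of $\langle a,b\rangle$ with error probability at most $\epsilon_0$, where errors are counted only when $|\langle a,b\rangle|\ge\sqrt k$. Then it uses $\Omega(k)$ bits.*

## References

- S. Arora, R. Ge, and A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.
- B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.
- G. Braun, R. Jain, T. Lee, and S. Pokutta. Information-theoretic approximations of the nonnegative rank. *Computational Complexity*, 2017.
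- R. Bruno and U. Vaccaro. Wyner's common information and the common entropy are NP-hard to compute. arXiv:2610.15402, 2026.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.
- J. Fan, Z. T. Ke, and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
- S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete & Computational Geometry*, 2012.
- A. Gál and R. Syed. Upper bounds on communication in terms of approximate rank. *CSR*, 2021.
- Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20, 2019.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
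- M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
- S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.
- A. Montanaro. Quantum states cannot be transmitted efficiently classically. *Quantum*, 2019.
- N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 1995.
- C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. *COLT*, 2013.
- B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. *Mathematical Programming*, 2024.
- A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.
- L. Yu and V. Y. F. Tan. Common information, noise stability, and their extensions. arXiv:2211.01788, 2022.
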